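# The maximum principle for integral equations with a continuous measure of bounded semivariation in Banach spaces without $c_0$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volterra–Stieltjes equations with a continuous operator measure of bounded semivariation are considered in a Banach space $X$. All linear equations of this kind are shown to be solvable if and only if $X$ contains no copy of $c_0$. In such spaces a maximum principle is proved for problems with real analytic data and finitely many endpoint and one-sided mixed restrictions. No condition of general position is imposed, and the maximum condition concerns the control values which satisfy the mixed restrictions strictly. It contains conjugate variables of all orders. If $X$ has cotype $p<\infty$, then data of class $C^k$, $k\ge p$, and conjugate variables of orders at most $\lfloor p\rfloor$ suffice. Examples show that this order is attained in $L^p$, $p\ge2$, and that without finite cotype both infinite order and analyticity may be needed. In every space containing $c_0$ even the multiplier rule can fail.

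**Mathematics Subject Classification.** 49K21, 49K27, 45N05, 46B20.

**Key words and phrases.** Integral equation with measure, semivariation, regulated functions, cotype, mixed restrictions, maximum principle.

## § 1. Introduction

We study optimal problems for the equation

$$x(t)=w(t)+\int_0^t d\beta(s)\,g(x(s),u(s)) \tag{1.1}$$

in a Banach space $X$. Dzhgarkava [1] considered them for $\beta$ of bounded variation, regulated controls, and one-sided mixed restrictions which need not be in general position. His conditions express stationarity under uniformly small variations of the control. They leave two questions open. Is there a Pontryagin condition, comparing the optimal control with distant values? For which measures and phase spaces does such a theory exist at all?

Regulated functions can be integrated as soon as $\beta$ has bounded *semivariation* [2], [3]. In infinite dimensions this is much weaker than bounded variation. Examples are the curve $\chi_{[0,t]}$ in $L^p$, $1<p<\infty$, and the Wiener process as a curve in $L^2$. A needle variation of length $\varepsilon$ may then displace the state by much more than $\varepsilon$, and even by more than any positive power of $\varepsilon$.

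We answer both questions for continuous $\beta$ and finitely many scalar restrictions. If $X$ contains no copy of $c_0$ and the data are analytic, then along an optimal process $(\bar x,\bar u)$

$$\limsup_{s\uparrow t}\frac1{\lambda(s,t]}\sum_{j=1}^{n}\frac1{j!}\,\varphi_j(t)\Big[(\beta(t)-\beta(s))\big(g(\bar x(t),v)-g(\bar x(t),\bar u(t))\big)\Big]^j\le0 \tag{1.2}$$

with $n=\infty$, for almost all $t$ and all strictly admissible $v$. Here $\lambda$ is a scalar measure associated with $\beta$, and the conjugate variable $\varphi_j(t)$ is a $j$-linear form on $X$. If $X$ has cotype $p$, then (1.2) holds with $n=\lfloor p\rfloor$ for data of class $C^k$, $k\ge p$. Thus the geometry of the phase space bounds the order of the maximum principle, whatever the measure. If $X$ contains $c_0$, then existence, uniqueness and the multiplier rule can all fail. Jumps of $\beta$ and infinite-dimensional restrictions, which are allowed in [1], are not treated here.

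Corrections to the Pontryagin function are known for particular equations. The model for (1.2) is Peng's stochastic maximum principle [4], which has a conjugate variable of second order. Other nonclassical conditions occur in boundary control of hyperbolic systems [5] and in control by elliptic coefficients [6]. In these works the effect of a needle is computed from the special form of the equation. For nonregular mixed restrictions in ordinary differential equations see [7] and [8]. As [8] shows, the multipliers can then be degenerate, and we make no claim of nondegeneracy.

There are four further sections. The second contains abstract lemmas on sums of many small variations. Needles spread over the whole interval are a familiar tool [9]. Here their effects are nonlinear, and we add them by a random selection, in the spirit of Owen's multilinear extension of a game [10].

In the third section the semivariation is estimated by a scalar measure. This material is essentially due to Dobrakov [11] and Pisier [12].

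The fourth section deals with integral equations. Their solvability is known when the semivariation is locally small [2], [13], and together with [11] this covers spaces without $c_0$. We prove the converse, which appears to be new.

In the fifth section we derive the maximum principle (Theorem 5.3) and show its limits (Theorem 5.4).

## § 2. Extremal Problems and Sums of Small Variations

All spaces are real. For a finite family $y=(y_i)$ in a Banach space put

$$[y]=\sup_{|c_i|\le1}\Big|\sum_i c_iy_i\Big|=\sup_{|\ell|\le1}\sum_i|\ell y_i|,$$

where $\ell$ runs over the dual space. The following inequality is known from the theory of polynomials on $c_0$ (cf. [14]).

**Lemma 2.1.** *For a bounded $j$-linear mapping $A$,*

$$\big[\big(A(y_i^1,\dots,y_i^j)\big)_i\big]\le|A|\,[y^1]\cdots[y^j].$$

*Proof.* Let $r_i^l$ be independent random signs. Then $\sum_ic_iA(y_i^1,\dots,y_i^j)$ is the expectation of

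$$A\Big(\sum_ir_i^1y_i^1,\ \dots,\ \sum_ir_i^{j-1}y_i^{j-1},\ \sum_ic_ir_i^1\cdots r_i^{j-1}y_i^j\Big).\qquad\blacksquare$$

We treat two cases in parallel. In the finite case (F), a number $p\ge1$ and an integer $k\ge p$ are fixed. The other is the analytic case (A).

**Definition 2.1.** A sequence of finite families $y^\nu$ is *thin* if for every $r>0$ there is $L$ such that, for all large $\nu$, the family $y^\nu$ splits into at most $L$ subfamilies with $[\,\cdot\,]\le r$. In case (F) we also require $\sum_i|y_i^\nu|^p$ to be bounded.

For a thin sequence, $[y^\nu]$ is bounded and $\max_i|y_i^\nu|\to0$.

**Definition 2.2.** Let $\Psi_\nu$ and $\Phi$ be mappings defined on a common ball about zero. We say that $\Psi_\nu\to\Phi$ *smoothly* if the following holds.

(F) The mappings are of class $C^k$, and $D^j\Psi_\nu(y)\to D^j\Phi(0)$ as $\nu\to\infty$, $y\to0$, for $1\le j\le k$.

(A) The mappings are the sums of their Taylor series at zero. Their $j$-th derivatives at zero are bounded by $Mj!\rho^{-j}$ with common $M,\rho$, and $D^j\Psi_\nu(0)\to D^j\Phi(0)$ for every $j\ge1$.

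**Lemma 2.2.** *Let $\Psi_\nu\to\Phi$ smoothly, and let $y^\nu,\bar y^\nu$ be thin sequences with $[y^\nu-\bar y^\nu]\to0$. Put*

$$d_i^\nu=\Psi_\nu(y_i^\nu)-\Psi_\nu(0),\qquad a_i^\nu=\Phi(\bar y_i^\nu)-\Phi(0).$$

*Then $\limsup\,[a^\nu]<\infty$ and $[d^\nu-a^\nu]\to0$.*

*Proof.* Expand both families by Taylor's formula. For the terms of a fixed degree, both assertions follow from Lemma 2.1 if we replace first the multilinear mapping and then its arguments, one at a time.

In case (F) the norms of the remainders after degree $k$ have the sum $o(1)\sum_i(|y_i^\nu|^k+|\bar y_i^\nu|^k)$, which tends to zero.

In case (A), split each family into $L$ parts with $[\,\cdot\,]\le\rho/2$. By Lemma 2.1 the terms of degrees greater than $n$ contribute at most $LM2^{-n}$ for each family, uniformly for large $\nu$. ■

**Lemma 2.3.** *Let $\mathcal S$ be a collection of subsets of a finite set, with $\varnothing\in\mathcal S$. Let a vector $F(S)$ be given for all members of $\mathcal S$ and their one-point extensions, and put $d_i(S)=F(S\cup\{i\})-F(S)$. Suppose that $\theta_i\in[0,1]$ and that for all $S\in\mathcal S$*

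$$\Big|\sum_i\theta_id_i(S)-a\Big|\le\eta,\qquad[d(S)]\le M,\qquad\max_i|d_i(S)|\le\varkappa .$$

*Let $\zeta_i$ be independent exponential random variables with mean $1$, and put $S_\tau=\{i:\zeta_i\le\tau\theta_i\}$. Let $\hat\tau$ be the smaller of $\varepsilon$ and the time at which $S_\tau$ leaves $\mathcal S$. Then*

$$|F(S_{\hat\tau})-F(\varnothing)-\hat\tau a-Y|\le\eta\hat\tau,$$

*where $\mathbf EY=0$ and $\mathbf E(\ell Y)^2\le\varepsilon M\varkappa$ for $|\ell|\le1$.*

*Proof.* The process $S_\tau$ is a finite Markov chain which acquires the index $i$ at the rate $\theta_i$. Put

$$Y=F(S_{\hat\tau})-F(\varnothing)-\int_0^{\hat\tau}\sum_i\theta_id_i(S_\tau)\,d\tau .$$

This is the stopped Dynkin martingale of $F$. Hence $\mathbf EY=0$ and

$$\mathbf E(\ell Y)^2=\mathbf E\int_0^{\hat\tau}\sum_i\theta_i(\ell d_i(S_\tau))^2d\tau\le\varepsilon M\varkappa.\qquad\blacksquare$$

The last lemma is the usual covering argument. Let $\mathcal H$ be a Banach space ordered by a closed convex cone with interior points. We write $z\ll0$ if $-z$ is such a point. Put $\mathcal Y=\mathbb R\times\mathbb R^m\times\mathcal H$, with elements $b=(b^0,b^1,b^2)$ and the maximum of the three norms. By $\Theta$ we denote the simplex of probability vectors $(\theta_1,\dots,\theta_N)$.

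**Lemma 2.4.** *Let $\bar b=(\bar f,0,\bar h)$ with $\bar h\le0$. Let $\mathcal R\subset\mathcal Y$ contain no point with $b^0<\bar f$, $b^1=0$, $b^2\le0$, and let $0\in\mathcal D\subset\mathcal Y$. Suppose that for all $b_1,\dots,b_N\in\mathcal D$ and $\eta>0$ there are $\varepsilon\in(0,1)$ and a continuous $\Gamma:\Theta\to\mathcal R$ with*

$$\Big|\Gamma(\theta)-\bar b-\varepsilon\sum_l\theta_lb_l\Big|\le\varepsilon\eta. \tag{2.1}$$

*Then there is a nonzero $\ell=(\psi_0,\psi,\sigma)\in\mathcal Y^*$ such that $\psi_0\le0$, $\sigma\le0$, $\sigma\bar h=0$ and $\ell\le0$ on $\mathcal D$.*

*Proof.* Let $\mathcal K=\operatorname{conv}\mathcal D$. If zero is not interior to the projection of $\mathcal K$ to $\mathbb R^m$, take a supporting functional $\psi$ and put $\psi_0=0$, $\sigma=0$. Otherwise there is an affine mapping $\xi\mapsto b(\xi)$ of a ball $|\xi|\le\rho$ into the convex hull of finitely many points of $\mathcal D$, with $b^1(\xi)=\xi$. Put

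$$\mathcal O=\{b:\ b^0<0,\ b^1=0,\ \bar h+b^2\ll0\}.$$

Suppose that $a\in\mathcal K\cap\mathcal O$. For small $s>0$ the points $c(\xi)=(1-s)a+sb(\xi/s)$, $|\xi|\le s\rho$, satisfy $c^0<0$ and $\bar h+c^2\ll0$ uniformly. They have the form $\sum\theta_l(\xi)b_l$ with $b_l\in\mathcal D$ and continuous $\theta(\xi)$, and $c^1(\xi)=\xi$.

For $\eta\le s\rho$, Brouwer's theorem applied to $\xi\mapsto\xi-\varepsilon^{-1}\Gamma^1(\theta(\xi))$ gives a point where $\Gamma^1=0$. If $\eta$ is small, then $\Gamma^0<\bar f$ at this point. Also $\Gamma^2\le0$, because $\bar h+\varepsilon c^2=(1-\varepsilon)\bar h+\varepsilon(\bar h+c^2)$. This contradicts the assumption on $\mathcal R$.

Thus the convex set $\mathcal K-\mathcal O$ does not contain zero. The mapping $b(\xi)$ shows that it has interior points. Hence $\sup_{\mathcal K}\ell\le\inf_{\mathcal O}\ell$ for some $\ell\ne0$. This forces $\psi_0\le0$, $\sigma\le0$ and $0\le\sup_{\mathcal K}\ell\le-\sigma\bar h\le0$. ■

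## § 3. Integral Calculus for Measures of Bounded Semivariation

Let $J=[0,1]$. Sets of the algebra generated by the segments $[0,t]$, $0<t\le1$, are called *elementary*. Step functions are the simple functions for this algebra. As in [1], their uniform closure $CN(J,Z)$ consists of the left-continuous regulated functions which are continuous at zero. By $BM(J,Z)$ we denote the uniform closure of the Borel simple functions. Functions of both spaces have relatively compact ranges. The uniform norm is written $\|\cdot\|$.

Let $B(Z,X)$ be the space of bounded operators, and let $\beta:J\to B(Z,X)$ be continuous in norm. For a step function put $\int d\beta\,z=\sum_i(\beta(t_i)-\beta(t_{i-1}))z(t_i)$. The *semivariation* on an elementary set $E$ is

$$sv(E)=\sup\Big\{\Big|\int d\beta\,z\Big|:\ z\text{ is a step function},\ |z|\le\chi_E\Big\}.$$

The integral extends continuously to $CN(J,Z)$ precisely when $sv(J)<\infty$. From now on $\beta$ is always continuous and of bounded semivariation.

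Recall that $X$ has *cotype* $p$, $2\le p<\infty$, if $(\sum|x_i|^p)^{1/p}\le C\,\mathbf E|\sum r_ix_i|$ for all finite families, where $r_i$ are independent random signs. Such a space contains no copy of $c_0$. The space $L^p$, $p<\infty$, has cotype $\max(p,2)$.

**Theorem 3.1.** *Suppose that* (a) *$X$ contains no copy of $c_0$, or* (b) *$X$ has cotype $p$, or* (c) *$\beta$ has bounded variation. Then there are a finite nonatomic Borel measure $\lambda$, positive on intervals, and a continuous nondecreasing function $\omega$ with $\omega(0)=0$ such that*

$$sv(E)\le\omega(\lambda(E)). \tag{3.1}$$

*One can take $\omega(\delta)=\delta^{1/p}$ in case* (b) *and $\omega(\delta)=\delta$ in case* (c).

*Proof.* Positivity on intervals is obtained by adding the Lebesgue measure. Case (c) is evident.

(a) For $|x^*|\le1$ let $\mu_{x^*}$ be the variation of the $Z^*$-valued function $x^*\beta$. It is a nonatomic measure, and $sv(E)=\sup_{x^*}\mu_{x^*}(E)$.

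If step functions $z_n$, $\|z_n\|\le1$, have disjoint supports, then all finite sums $\sum\pm\int d\beta\,z_n$ are bounded by $sv(J)$. In a space without $c_0$ such a series converges (Bessaga–Pełczyński [15, Ch. V]), so its terms tend to zero. Approximating open sets from within by elementary ones, we get $\sup_{x^*}\mu_{x^*}(O_n)\to0$ for every sequence of disjoint open sets $O_n$.

By Grothendieck's criterion [15, Ch. VII], this makes the bounded set $\{\mu_{x^*}\}$ relatively weakly compact. Hence it is uniformly absolutely continuous with respect to some finite measure [16, IV.9.2]. We may discard the atoms of that measure, and (3.1) follows.

(b) We use the argument of [12]. Let $M^p$ be the supremum of $\sum_i|\int d\beta\,z_i|^p$ over finite families of step functions with disjoint supports and $\|z_i\|\le1$. It is finite by the cotype inequality, and we may assume that $M>0$. Choose a sequence of such families, with functionals satisfying $\sum|x_i^*|^{p/(p-1)}=1$, so that the additive set functions

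$$\lambda_n(E)=M^{-1}\sum_ix_i^*\int d\beta\,\chi_Ez_i$$

satisfy $\lambda_n(J)\to1$. Their total variations are at most $1$. So a pointwise cluster point $\lambda_0$ is nonnegative and has mass $1$.

If $|z|\le\chi_E$, then the family consisting of $z$ and the $\chi_{J\setminus E}z_i$ gives $|\int d\beta\,z|^p+M^p|\lambda_n(J\setminus E)|^p\le M^p$. Therefore

$$sv(E)^p\le M^p\big(1-(1-\lambda_0(E))^p\big)\le pM^p\lambda_0(E).$$

Let $\lambda_c$ be generated by the continuous part of the distribution function of $\lambda_0$. Given $\delta>0$, choose finitely many points carrying all but $\delta$ of its jumps. By (a) they have an elementary neighborhood of semivariation at most $\delta$. Removing it from $E$, we obtain $sv(E)\le\delta+(pM^p(\lambda_c(E)+\delta))^{1/p}$. Thus $\lambda=pM^p\lambda_c$ will do. ■

Under (3.1) the integral extends to $BM(J,Z)$, since Borel sets can be approximated in $\lambda$-measure by elementary ones. Put $(Kz)(t)=\int_0^td\beta\,z$. Then

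$$\|Kz\|\le\omega(\lambda\{z\ne0\})\,\|z\|. \tag{3.2}$$

**Corollary 3.2.** *Let* (3.1) *hold, with $\omega(\delta)=\delta^{1/p}$ in case* (F)*, and fix $C$ and $N$.*

(a) *The functions $Kz$ with $\|z\|\le C$ are equicontinuous, and $\|Kz\|\to0$ uniformly as $\int|z|\,d\lambda\to0$.*

(b) *Let $|z_i^\nu|\le C\chi_{E_i^\nu}$, where the $E_i^\nu$ are elementary, $\sum_i\chi_{E_i^\nu}\le N$ and $\max_i\lambda(E_i^\nu)\to0$. Then the families $(Kz_i^\nu)$ form a thin sequence, and so do the families $(\chi_{J\setminus E_i^\nu}Kz_i^\nu)$.*

*Proof.* Part (a) follows from (3.2) and Chebyshev's inequality. For (b), given $\delta$ and large $\nu$, divide the indices into at most $1+2N\lambda(J)/\delta$ groups with $\sum\lambda(E_i^\nu)\le\delta$ in each. For either family, a group has $[\,\cdot\,]\le NC\omega(\delta)$. In case (F), moreover, $\sum_i\|Kz_i^\nu\|^p\le C^pN\lambda(J)$. ■

## § 4. Integral Equations with Measure

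Put $\mathcal X=CN(J,X)$.

**Lemma 4.1.** *If* (3.1) *holds and $A\in BM(J,B(X,Z))$, then the operator $x\mapsto x-K(Ax)$ is invertible in $\mathcal X$.*

*Proof.* Divide $J$ into consecutive elementary intervals $J_l$ with $\omega(\lambda(J_l))\|A\|\le1/2$. In the decomposition $\mathcal X=\bigoplus\chi_{J_l}\mathcal X$ the operator $x\mapsto K(Ax)$ is triangular, and its diagonal blocks have norms at most $1/2$. ■

For the converse we need finite systems which amplify a signal although their coefficients are uniformly small and their rows have bounded variation.

**Lemma 4.2.** *Let $I\subset J$ be a segment, $\kappa>0$ and $0<\delta\le1$. There is a scalar triangular system*

$$x_i(t)=\sum_{0\le j<i}\int_0^tx_j\,d\beta_{ij},\qquad i=1,\dots,d,$$

*with the following properties.*

(a) *The $\beta_{ij}$ are continuous and piecewise linear. They vanish to the left of $I$ and are constant to its right.*

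(b) *$\sum_j\operatorname{Var}\beta_{ij}\le4$ and $\sum_j|\beta_{ij}(t)|\le\delta$ for all $i$ and $t$.*

(c) *If the input $x_0$ equals $1$ on $I$, then $0\le x_i\le\kappa$ for $i\ge1$, and the output $x_d$ equals $\kappa$ at the right end of $I$.*

*Proof.* If $\kappa\le\delta$, take $d=1$ and let $\beta_{10}$ increase linearly from $0$ to $\kappa$ on $I$. It remains to pass from $\kappa/2$ to $\kappa$.

Divide $I$ into $N\ge2/\delta$ equal parts. In the middle third of each part place a system for $\kappa/2$ with the input $x_0$, and call its output $y_l$. Add the equation

$$x_d(t)=\sum_{l=1}^N\int_0^ty_l\,dc_l .$$

Here $c_l$ vanishes outside the $l$-th part, equals $-2/N$ on its middle third, and is linear on the other two thirds. The new row satisfies (b). While $c_l$ decreases we have $y_l=0$, and while it increases we have $y_l=\kappa/2$. So $x_d$ is nondecreasing and gains $\kappa/N$ on each part. ■

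**Theorem 4.3.** *For continuous $\beta:J\to B(X,X)$ of bounded semivariation and $w\in\mathcal X$, consider in $\mathcal X$ the equation*

$$x(t)-\int_0^td\beta(s)\,x(s)=w(t). \tag{4.1}$$

*The following are equivalent:*

(a) *$X$ contains no copy of $c_0$;*

(b) *every such equation has a solution;*

(c) *every such equation has at most one solution.*

*Proof.* By Theorem 3.1 and Lemma 4.1, (a) implies (b) and (c).

Now let $e_*,e_1,e_2,\dots$ be a sequence in $X$ equivalent to the unit basis of $c_0$. Extend its coordinate functionals to a bounded sequence $e_*^*,e_1^*,\dots$ in $X^*$. On $I_n=[2^{-n},2^{1-n}]$, $n\ge1$, take the system of Lemma 4.2 with $\delta=1/n$ and a fixed $\kappa$. Give distinct positive indices to the unknowns of all these systems, and let $o_n$ be the index of the $n$-th output. As the input of the $n$-th system use the unknown with index $o_{n+1}$. Put

$$\beta(t)\xi=\sum_ie_i\sum_j\beta_{ij}(t)\,e_j^*\xi .$$

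By Lemma 4.2(b), this series converges in operator norm uniformly in $t$, and $sv(J)<\infty$. So $\beta$ is continuous and of bounded semivariation.

Take $\kappa=2$. Let the unknowns $x_i$ of the $n$-th system be $2^{-n-1}$ times the solution in Lemma 4.2(c). Then the output of the $(n+1)$-th system equals $2^{-n-1}$ on $I_n$, which is the required input. Hence the uniformly convergent series $\sum x_i(t)e_i$ is a nonzero solution of (4.1) with $w=0$. Thus (c) fails.

Take $\kappa=1$, and add to $\beta(t)\xi$ the term

$$(e_*^*\xi)\sum_nn^{-1}\rho_n(t)e_{o_n},$$

where $\rho_n$ is continuous, rises linearly from $0$ to $1$ on $I_n$, and is constant on both sides of it. The new $\beta$ is again continuous and of bounded semivariation. Let $x$ solve (4.1) with $w\equiv\gamma e_*$. Then $e_*^*x\equiv\gamma$, and $e_{o_n}^*x$ has a constant value $a_n$ from the right end of $I_n$ on. The equations of the $n$-th system give

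$$a_n=a_{n+1}+\gamma/n .$$

Since $a_n=e_{o_n}^*x(1)$ is bounded, $\gamma=0$. Thus (b) fails. ■

We turn to (1.1), with $g:X\times U\to Z$ and a Banach space $U$. We assume (3.1). In case (F) we suppose that $\omega(\delta)=\delta^{1/p}$ and $g\in C^k$. In case (A) we suppose that $g$ is real analytic.

Let $\bar x=\bar w+Kg(\bar x,\bar u)$, where $\bar x,\bar w\in\mathcal X$ and $\bar u\in BM(J,U)$. Derivatives without arguments are taken along $(\bar x,\bar u)$. By Lemma 4.1 the operator $Ty=y-K(g_xy)$ is invertible.

**Lemma 4.4.** *Let $\mathcal U\subset U$ be compact and contain $\bar u(J)$. For every small $\rho>0$ there is $\delta>0$ with the following property. If $u\in BM(J,U)$ takes values in $\mathcal U$, $\int|u-\bar u|\,d\lambda<\delta$ and $\|y\|<\delta$, then the equation*

$$x=\bar w+y+Kg(x,u)$$

*has exactly one solution $x=R_u(y)$ with $\|x-\bar x\|\le\rho$. This solution is uniformly continuous in $(y,u)\in\mathcal X\times L^1(\lambda)$ and uniformly Lipschitz in $y$. If $y_\nu\to0$ and $u_\nu\to\bar u$ in $L^1(\lambda)$, with values in $\mathcal U$, then $R_{u_\nu}(y_\nu+\cdot)\to R_{\bar u}$ smoothly.*

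*Proof.* The set $\bar x(J)\times\mathcal U$ is relatively compact. So for small $\rho$ the function $g$ is bounded and Lipschitz on the tube

$$\{(\xi,v):\ \operatorname{dist}(\xi,\bar x(J))\le\rho,\ v\in\mathcal U\}.$$

For the same reason, $D_x^jg(x,u)-D_x^jg(\bar x,u)\to0$ uniformly in $t$ and $u$ as $x\to\bar x$. Here $j\le k$ in case (F), and $j$ is any fixed number in case (A). The difference $D_x^jg(\bar x,u)-D_x^jg(\bar x,\bar u)$ is bounded and tends to zero in measure as $u\to\bar u$ in $L^1(\lambda)$. Put $P_u(x)=x-Kg(x,u)$. Corollary 3.2(a) gives

$$D^jP_u(x)\to D^jP_{\bar u}(\bar x)\quad\text{in norm as }(x,u)\to(\bar x,\bar u). \tag{4.2}$$

Consequently, for small $\rho$ and then small $\delta$, the mapping $x\mapsto x-T^{-1}(P_u(x)-\bar w-y)$ is a contraction of the ball $\|x-\bar x\|\le\rho$ with constant $1/2$. This defines $R_u(y)$. For $x=R_u(y)$ it also gives

$$\|x-R_{u'}(y')\|\le2|T^{-1}|\big(\|y-y'\|+\|K(g(x,u)-g(x,u'))\|\big),$$

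which proves the continuity assertions. The derivatives of $R_u$ are expressed through $(DP_u)^{-1}$ and the $D^jP_u$ by the inverse function theorem. So (4.2) implies their convergence.

In case (A), compactness gives $|D_x^jg|\le Mj!\rho_0^{-j}$ on $\bar x(J)\times\mathcal U$. The Taylor series at the points $\bar x(t)$ extend all the $P_u$ to a common ball in the complexification of $\mathcal X$, where the same contraction argument applies. Thus the $R_u$ are holomorphic and uniformly bounded on a common ball. Cauchy's inequalities and polarization give the bounds required in Definition 2.2. ■

## § 5. Optimal Problem with One-Sided Mixed Restrictions

Let $\mathcal F$ stand either for $CN$ or for $BM$. Let $V$ be any separable subset of $U$. The admissible controls are the functions of $\mathcal F(J,U)$ with values in $V$. Let $W\subset\mathcal X$ be a convex set of free terms, for instance a convex set of constant initial values. The problem is

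$$f(x(0),x(1))\to\inf, \tag{5.1}$$

$$x=w+Kg(x,u),\qquad w\in W, \tag{5.2}$$

$$h(x(t),u(t))\le0\quad(t\in J),\qquad q(x(0),x(1))=0, \tag{5.3}$$

where $f$, $h$, $q$ take values in $\mathbb R$, $\mathbb R^r$, $\mathbb R^m$. An integral cost with a continuous scalar measure is included by adding a coordinate.

Let $(\bar x,\bar u,\bar w)$ be an optimal process. It is enough that it be optimal among the processes with $x$ uniformly close to $\bar x$. Fix any convex set $\mathcal C$ of admissible controls containing $\bar u$. If $V$ is convex, $\mathcal C$ may consist of all admissible controls, and $\mathcal C=\{\bar u\}$ is always allowed.

We keep the assumptions of Lemma 4.4 and suppose that $f,h,q$ are as smooth as $g$. The radius $\rho$ is taken so small that these functions, too, are bounded and Lipschitz on the corresponding tubes, and that optimality holds for $\|x-\bar x\|\le\rho$. Put $\mathcal H=\mathcal F(J,\mathbb R^r)$ and

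$$G_u(x)=\big(f(x(0),x(1)),\ q(x(0),x(1)),\ h(x(\cdot),u(\cdot))\big)\in\mathcal Y,$$

$$\Phi(y)=G_{\bar u}(R_{\bar u}(y)),\qquad\Delta_v(t)=g(\bar x(t),v)-g(\bar x(t),\bar u(t)).$$

By the implicit function theorem, the value of $G_u$ on the solution of (5.2) is differentiable in $(w,u)$ for the uniform norms. Its differential at $(\bar w,\bar u)$ is

$$L(\delta w,\delta u)=DG_{\bar u}(\bar x)\,T^{-1}\big(\delta w+K(g_u\delta u)\big)+(0,0,h_u\delta u).$$

**Definition 5.1.** A *needle system* $\mathcal N$ is a finite family of pairs $(E_i,v_i)$, where $E_i=(s_i,t_i]$ are disjoint intervals with $s_i>0$, and $v_i\in V$. A sequence $\mathcal N^\nu$ of such systems is *fine* if $\max_i\lambda(E_i)\to0$, all the $v_i$ belong to one finite set, and $h(\bar x(t),v_i)\le-c$ on $E_i$, componentwise, with one $c>0$. For large $\nu$ the *effect* of the system is

$$a(\mathcal N^\nu)=\sum_i\big(\Phi(\bar y_i)-\Phi(0)\big),\qquad\bar y_i=K(\chi_{E_i}\Delta_{v_i}).$$

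Each term of this sum describes one needle acting alone. We shall show that a small multiple of the sum is approximately realized by a single control.

Take $N$ fine sequences $\mathcal N_l^\nu$ and $N$ pairs $(w_l,u_l)\in W\times\mathcal C$. For a given $\nu$, number all the needles consecutively, and let $l(i)$ indicate the system containing the $i$-th needle. For $\varepsilon\in(0,1)$ and $\theta\in\Theta$ put

$$(w,u)=(\bar w,\bar u)+\varepsilon\sum_l\theta_l(w_l-\bar w,u_l-\bar u). \tag{5.4}$$

For a set $S$ of indices, let $u^S(t)=v_i$, where $i$ is the least index in $S$ with $t\in E_i$. If there is no such index, let $u^S(t)=u(t)$. All these controls are admissible and take values in one compact set. Put

$$x^S=R_{u^S}(w-\bar w),\qquad F(S)=G_u(x^S),\qquad\mu(S)=\sum_{i\in S}\lambda(E_i),$$

and let $\mathcal S=\{S:\mu(S)\le\sqrt\varepsilon\}$. The increments $d_i(S)$ are as in Lemma 2.3.

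**Lemma 5.1.** *There is $M$ such that for every $\eta>0$ one can find $\varepsilon_0$ and $\nu_0$ for which*

$$\Big|\sum_i\theta_{l(i)}d_i(S)-\sum_l\theta_la(\mathcal N_l^\nu)\Big|\le\eta,\qquad[d(S)]\le M,\qquad|d_i(S)|\le M\omega(\lambda(E_i))$$

*whenever $\varepsilon\le\varepsilon_0$, $\nu\ge\nu_0$, $\theta\in\Theta$ and $S\in\mathcal S$.*

*Proof.* Write $S'=S\cup\{i\}$ and put

$$z_i=g(x^{S'},u^{S'})-g(x^{S'},u^S),\qquad y_i=Kz_i,\qquad\Psi(y)=G_u\big(R_{u^S}(w-\bar w+y)\big).$$

The $z_i$ are uniformly bounded and vanish outside $E_i$. Since $x^{S'}=w+y_i+Kg(x^{S'},u^S)$, uniqueness in Lemma 4.4 gives the exact formula

$$d_i(S)=\Psi(y_i)-\Psi(0).$$

The mappings $\Psi$ are uniformly Lipschitz, so the third estimate follows from (3.2).

Consider any sequence of data with $\varepsilon\to0$ and $\nu\to\infty$. Along it $u\to\bar u$ uniformly and $u^S\to\bar u$ in $L^1(\lambda)$. By Lemma 4.4 and the chain rule, $\Psi\to\Phi$ smoothly. In case (A) we use here that the $G_u$ are holomorphic and bounded on a common complex ball about $\bar x$. By Corollary 3.2(b), the families $y$ and $\bar y$ are thin.

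For $|c_i|\le1$, the function $\sum_ic_i(z_i-\chi_{E_i}\Delta_{v_i})$ is uniformly bounded. It tends uniformly to zero outside $\bigcup_{i\in S}E_i$, because $x^{S'}\to\bar x$ uniformly in $i$. The excluded set has measure at most $\sqrt\varepsilon$. Hence $[y-\bar y]\to0$ by Corollary 3.2(a).

Lemma 2.2 now shows that $d(S)$ differs from the family $(\Phi(\bar y_i)-\Phi(0))$ by $o(1)$ in the norm $[\,\cdot\,]$. The latter family depends only on $\nu$ and is bounded in that norm. The first two estimates follow. ■

Let $\mathcal D$ be the set of all sums $a+L(w-\bar w,u-\bar u)$, where $(w,u)\in W\times\mathcal C$ and $a$ is the limit of the effects of a fine sequence. Empty systems are allowed, so $0\in\mathcal D$.

Let $\mathcal R$ be the set of all points $G_u(x)$, $u\in\mathcal C$, with the following properties. We have $\|x-\bar x\|\le\rho$, and $x$ solves (5.2) with an admissible control $u'$ such that, for every $t$, either $u'(t)=u(t)$ or $h(x(t),u'(t))\le0$. By optimality, $\mathcal R$ satisfies the first hypothesis of Lemma 2.4 with $\bar b=\Phi(0)$.

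**Lemma 5.2.** (a) *The effects of a fine sequence form a relatively compact subset of $\mathcal Y$.*

(b) *The sets $\mathcal D$ and $\mathcal R$ satisfy the hypothesis* (2.1).

*Proof.* Fix $\varepsilon$ and $\theta$. The functions $x^S-w$ are equicontinuous, and $h$ is bounded and Lipschitz on the tube. So all the functions $h(x^S,u)$ have small oscillation on the members of one finite partition of $J$, which is elementary if $\mathcal F=CN$. Therefore the values $F(S)$, for all $\nu$ and $S$, lie in one compact set.

Given $\eta$, choose $\varepsilon\le\varepsilon_0$ with $N\lambda(J)\sqrt\varepsilon\le1/4$, and let $\zeta_i$ be as in Lemma 2.3. By Markov's inequality, the event

$$\mu\{i:\zeta_i\le\varepsilon\}\le\sqrt\varepsilon \tag{5.5}$$

has probability at least $3/4$. On this event $\hat\tau=\varepsilon$ for every $\theta$.

(a) Take $N=1$ and $(w_1,u_1)=(\bar w,\bar u)$, and pass to expectations in Lemma 2.3. For large $\nu$ the effect $a(\mathcal N^\nu)$ lies within $\eta$ of

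$$(\mathbf E\hat\tau)^{-1}\,\mathbf E\big(F(S_{\hat\tau})-F(\varnothing)\big).$$

Since $3\varepsilon/4\le\mathbf E\hat\tau\le\varepsilon$, these points belong to a compact set independent of $\nu$. As $\eta$ is arbitrary, (a) follows.

(b) Let $b_l=a_l+L(w_l-\bar w,u_l-\bar u)$, where $a_l=\lim a(\mathcal N_l^\nu)$. Take $\varepsilon$ so small that, in addition,

$$\Big|F(\varnothing)-\bar b-\varepsilon\sum_l\theta_l(b_l-a_l)\Big|\le\varepsilon\eta\quad\text{for all }\theta. \tag{5.6}$$

By Lemma 4.4 we may also assume that $h(x(t),v_i)\le0$ on $E_i$ for every trajectory obtained from (5.4) by using the needles on a set of measure at most $\sqrt\varepsilon$.

Let $\gamma>0$, and let $\Theta'$ be a finite $\gamma$-net in $\Theta$ for the maximum norm. For $\theta'\in\Theta'$ put $S(\theta')=\{i:\zeta_i\le\varepsilon\theta'_{l(i)}\}$. We claim that for large $\nu$ the $\zeta_i$ can be chosen so that (5.5) holds and, for all $\theta'\in\Theta'$,

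$$\mu\{i:|\zeta_i-\varepsilon\theta'_{l(i)}|\le2\gamma\}\le5\gamma N\lambda(J), \tag{5.7}$$

$$\Big|F(S(\theta'))-F(\varnothing)-\varepsilon\sum_l\theta_l'a_l\Big|\le4\varepsilon\eta. \tag{5.8}$$

In (5.8), $F$ corresponds to the parameter $\theta'$.

The left side of (5.7) has expectation at most $4\gamma N\lambda(J)$, and its variance tends to zero. So (5.7) holds with probability tending to $1$.

The vector in (5.8) lies in a compact set independent of $\nu$. On that set, finitely many unit functionals $\ell$ determine the norm to within $\varepsilon\eta$. By Lemmas 2.3 and 5.1, $\mathbf E(\ell Y)^2\to0$ as $\nu\to\infty$. Hence $|\ell Y|\le\varepsilon\eta$ for all these functionals, with probability tending to $1$. Together with (5.5) and $|a(\mathcal N_l^\nu)-a_l|\le\eta$, this gives (5.8) and proves the claim.

Fix such numbers $\zeta_i$. For an arbitrary $\theta\in\Theta$, modify the control (5.4) by using the $i$-th needle on the set

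$$E_i\cap\big[0,\ \gamma^{-1}\max(0,\varepsilon\theta_{l(i)}-\zeta_i)\big],$$

again with priority to the least index. Let $x$ be the resulting trajectory, and put $\Gamma(\theta)=G_u(x)$. By (5.5), $\Gamma(\theta)\in\mathcal R$. Since $\lambda$ is nonatomic, Lemma 4.4 shows that $\Gamma$ is continuous.

Let $|\theta-\theta'|\le\gamma$ with $\theta'\in\Theta'$. A needle not counted in (5.7) is used entirely if it belongs to $S(\theta')$, and is not used otherwise. So our control differs by $O(\gamma)$ in $L^1(\lambda)$ from the control $u^{S(\theta')}$ built for $\theta'$. The pairs (5.4) differ by $O(\gamma)$ uniformly. The constants do not depend on $\nu$.

By Lemma 4.4, we can therefore choose $\gamma$, before $\nu$, so small that $|\Gamma(\theta)-F(S(\theta'))|\le\varepsilon\eta$ and $\gamma\sum|b_l|\le\eta$. With (5.6) and (5.8) this gives (2.1) with $7\eta$ in place of $\eta$. ■

Lemma 2.4 now yields a nonzero functional $\ell=(\psi_0,\psi,\sigma)$ with $\ell\le0$ on $\mathcal D$ and

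$$\psi_0\le0,\qquad\sigma\le0,\qquad\int_0^1d\sigma(t)\,h(\bar x(t),\bar u(t))=0. \tag{5.9}$$

For $\mathcal F=CN$ the functional $\sigma$ is a nonincreasing function, and the integral is that of [1, § 3]. For $\mathcal F=BM$ it is a finitely additive set function.

Put $\mathcal L=\ell G_{\bar u}$, $\Lambda=\ell\Phi$ and $\varphi=D\Lambda(0)\in\mathcal X^*$. Then $\varphi$ solves the *conjugate equation*

$$\varphi\big(y-K(g_xy)\big)=D\mathcal L(\bar x)y,\qquad y\in\mathcal X. \tag{5.10}$$

The points of $\mathcal D$ with $a=0$ give the *transversality condition* and the *local maximum condition*:

$$\varphi(w-\bar w)\le0,\qquad w\in W, \tag{5.11}$$

$$\varphi K\big(g_u(u-\bar u)\big)+\int_0^1d\sigma\,h_u(u-\bar u)\le0,\qquad u\in\mathcal C. \tag{5.12}$$

Relations (5.9)–(5.12) correspond to the conditions of [1, Theorem 5.1].

For $0<t<1$ define the *conjugate variable of order $j$* by

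$$\varphi_j(t)[\xi]^j=D^j\Lambda(0)\big[\chi_{(t,1]}\xi,\dots,\chi_{(t,1]}\xi\big],\qquad\xi\in X. \tag{5.13}$$

These forms are computed from linear equations along the optimal process. For instance, $\varphi_1(t)\xi=\varphi(\chi_{(t,1]}\xi)$, and

$$\varphi_2(t)[\xi]^2=D^2\mathcal L(\bar x)[y,y]+\varphi K(g_{xx}[y,y]),\qquad\text{where }Ty=\chi_{(t,1]}\xi .$$

It remains to derive (1.2). By Lemma 5.2(a), every fine sequence satisfies

$$\limsup_\nu\,\ell a(\mathcal N^\nu)\le0. \tag{5.14}$$

Put $y(s,t,v)=\chi_{(t,1]}(\beta(t)-\beta(s))\Delta_v(t)$. We show that for $\lambda$-almost every $t$ and all $v\in V$ with $h(\bar x(t),v)\ll0$,

$$\limsup_{s\uparrow t}\frac{\Lambda(y(s,t,v))-\Lambda(0)}{\lambda(s,t]}\le0. \tag{5.15}$$

The theorems of Lebesgue and Vitali apply to $\lambda$, since a homeomorphic change of time turns it into the Lebesgue measure.

Suppose that (5.15) fails. Then there are $\gamma>0$, a set $B\subset(0,1)$ of outer measure $b>0$, and strictly admissible values $v(t)$, $t\in B$, for which the upper limit exceeds $\gamma$ and the norms $\|\Delta_{v(t)}\|$ are bounded. We may assume that $B$ consists of Lebesgue points of $g(\bar x,\bar u)$.

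Fix a positive integer $\nu$. For $t\in B$ choose $v'(t)$ in a fixed countable dense subset of $V$ so that $\|\Delta_{v'(t)}-\Delta_{v(t)}\|<1/\nu$ and $h(\bar x(t),v'(t))\ll0$. Outer measure is continuous from below. So on a subset $B'$ of outer measure greater than $b/2$, the function $v'$ takes finitely many values and $h(\bar x(t),v'(t))\le-2c$ with one $c>0$.

Since $\bar x$ is left-continuous, every $t\in B'$ is the right end of arbitrarily short intervals $E=(s,t]$ such that $h(\bar x(\cdot),v'(t))\le-c$ on $E$ and

$$\int_E|\Delta_{v'(t)}(\tau)-\Delta_{v(t)}(t)|\,d\lambda(\tau)\le\frac2\nu\lambda(E),\qquad\Lambda(y(s,t,v(t)))-\Lambda(0)>\gamma\lambda(E).$$

By Vitali's theorem there is a fine sequence of systems $(E_i,v'(t_i))$ made of such intervals, each system having total measure greater than $b/2$. By (5.14) it contains a system $\mathcal N_\nu$ with $\max_i\lambda(E_i)<1/\nu$ and $\ell a(\mathcal N_\nu)<1/\nu$.

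For this system put $z_i=\Delta_{v(t_i)}(t_i)$ and $y_i=y(s_i,t_i,v(t_i))=\chi_{J\setminus E_i}K(\chi_{E_i}z_i)$. Then

$$\bar y_i-y_i=K\big(\chi_{E_i}(\Delta_{v'(t_i)}-z_i)\big)+\chi_{E_i}K(\chi_{E_i}z_i).$$

Let $\nu\to\infty$. The first family on the right tends to zero in the norm $[\,\cdot\,]$ by Corollary 3.2(a). So does the second, because its members have disjoint supports and uniformly small norms. Both $y$ and $\bar y$ are thin by Corollary 3.2(b). Lemma 2.2 gives

$$\frac{\gamma b}2\le\sum_i\big(\Lambda(y_i)-\Lambda(0)\big)=\ell a(\mathcal N_\nu)+o(1)\le o(1).$$

This contradiction proves (5.15).

In case (A), the numerator in (5.15) equals its Taylor series when $s$ is close to $t$. In case (F) we have $|\beta(t)-\beta(s)|^p\le\lambda(s,t]$, so the remainder after degree $\lfloor p\rfloor$ is $o(\lambda(s,t])$. In view of Theorem 3.1, we have proved the main result.

**Theorem 5.3 (maximum principle).** *Let $\beta$ be continuous and of bounded semivariation, and let $V$ be separable. Let $(\bar x,\bar u,\bar w)$ be an optimal process of the problem* (5.1)–(5.3)*, in which $h$ and $q$ have finitely many components. Assume one of the following:*

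(a) *$X$ contains no copy of $c_0$, the functions $f,g,h,q$ are real analytic, and $n=\infty$;*

(b) *$X$ has cotype $p<\infty$, these functions are of class $C^k$ with $k\ge p$, and $n=\lfloor p\rfloor$;*

(c) *$\beta$ has bounded variation, these functions are of class $C^1$, and $n=1$.*

*Let $\lambda$ be the measure given by the corresponding case of Theorem 3.1, and let $\mathcal C$ be a convex set of admissible controls containing $\bar u$.*

*Then there are $(\psi_0,\psi,\sigma)\ne0$ and $\varphi$ satisfying* (5.9)–(5.12)*. Moreover, with the conjugate variables* (5.13)*, the maximum condition* (1.2) *holds for $\lambda$-almost every $t$ and all $v\in V$ with $h(\bar x(t),v)\ll0$.*

In the absence of mixed restrictions, $v$ runs over the whole of $V$. For $\beta(t)=t\cdot\mathrm{id}$, case (c) gives Pontryagin's inequality $\varphi_1(t)g(\bar x(t),v)\le\varphi_1(t)g(\bar x(t),\bar u(t))$.

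We conclude with the limits of Theorem 5.3. The problems below have no restrictions (5.3), so nonzero multipliers can be normalized by $\psi_0=-1$.

**Theorem 5.4.** (a) *In every space containing $c_0$ there is a problem with linear data whose optimal process admits no nonzero multipliers satisfying* (5.10) *and* (5.11).

(b) *In $L^p(0,1)$, $2\le p<\infty$, there is a problem with polynomial data whose optimal process violates* (1.2) *for every $n$ with $1\le n<\lfloor p\rfloor$.*

(c) *In a certain reflexive space there is a problem with analytic data whose optimal process violates* (1.2) *for every finite $n\ge1$.*

(d) *In the same space there is a problem with $C^\infty$ data whose optimal process violates* (1.2) *for every $n$ with $1\le n\le\infty$.*

*Proof.* (a) Take the last function $\beta$ constructed in Theorem 4.3. Put $g(x,u)=x$, $W=\mathbb Re_*$ and $f=e_*^*x(0)$. The equation is solvable only for $w=0$, so $\bar x=0$ is optimal.

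The range of $\mathrm{id}-K$ is dense in $\mathcal X$. Indeed, $\beta$ has bounded variation on each segment $[2^{-n},1]$. By Lemma 4.1, applied on such segments, the range contains all functions which vanish near zero. These are dense among the functions with $y(0)=0$. The range also contains $\xi-\beta(\cdot)\xi$, whose initial value $\xi$ is arbitrary.

Since $(Ky)(0)=0$, equation (5.10) and this density force $\varphi(y)=\psi_0e_*^*y(0)$. Then (5.11) gives $\psi_0=0$.

In the remaining examples $Z=U=\mathbb R$, $V=\{0,1\}$, $g=u$, $W=\{0\}$, and $\lambda$ is the Lebesgue measure. Controls have the form $u=\chi_E$. The cost depends on $\xi=x(1)$, so that $\Lambda(y)=-f(y(1))$ for $\bar u=0$.

(b) Take $\beta(t)=\chi_{[0,t]}$ and $f(\xi)=\int_0^1(2\xi^{\lfloor p\rfloor}-\xi)\,d\lambda$. Then $x(1)=u$ and the cost equals $\lambda(E)$, so $\bar u=0$ is optimal. In the sum in (1.2), the first term is $t-s$, the term of order $\lfloor p\rfloor$ is $-2(t-s)$, and the other terms vanish.

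(c) Let $X$ be the $\ell^2$-sum of the spaces $L^{2l}(0,1)$, $l\ge1$, and let $\beta(t)=(l^{-1}\chi_{[0,t]})_l$. This space is reflexive, and $sv(E)^2=\sum_ll^{-2}\lambda(E)^{1/l}$, so (3.1) holds. With $I_l=[2^{-l},2^{1-l}]$, the function

$$f(\xi)=\sum_l2^{-l^2}\int_{I_l}\big(2(l\xi_l)^{2l}-l\xi_l\big)\,d\lambda$$

is entire. As in (b), $\bar u=0$ is optimal, and inside $I_l$ the condition (1.2) fails for $n<2l$.

(d) Keep $X$ and $\beta$. Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Put

$$f(\xi)=\sum_l2^{1-l}\,\vartheta\Big(2^l\int_0^1(l\xi_l)^{2l}d\lambda\Big)-\int_0^1\xi_1\,d\lambda .$$

Where the argument of $\vartheta$ lies in $[1/2,1]$, the norm of $l\xi_l$ is at least $1/2$, and the $j$-th derivative of the argument has norm at most $(4l^2)^j$. So the $j$-th derivative of the $l$-th term is bounded by $C_j2^{-l}l^{2j}$, and $f\in C^\infty$.

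If $\lambda(E)>0$, choose $l$ with $2^{-l}\le\lambda(E)\le2^{1-l}$. The $l$-th term is then at least $\lambda(E)$, so the cost is nonnegative and $\bar u=0$ is optimal. But every term of the series vanishes near zero. Hence $\varphi_j=0$ for all $j\ge2$, and the left side of (1.2) equals $1$. ■

Theorems 4.3, 5.3(a) and 5.4(a) together give the following statement.

**Corollary 5.5.** *For a Banach space $X$ the following are equivalent, the measures being continuous and of bounded semivariation:*

(a) *$X$ contains no copy of $c_0$;*

(b) *every equation* (4.1) *is uniquely solvable;*

(c) *every optimal process of every problem* (5.1)–(5.3) *with analytic data admits nonzero multipliers satisfying* (5.9)–(5.12).

*When these conditions hold, the multipliers in* (c) *can be chosen to satisfy also the maximum condition of Theorem* 5.3(a).
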